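# HOW FAR IS A GREEDY MACHINE ALLOCATION FROM AN OPTIMAL ONE?

Claude

*Autonomous unpublished manuscript*

The greedy algorithms for allocating machines under a work-in-process target overspend by less than the price of one machine. We ask how many machines must be moved to make their output optimal. We consider a fixed number $J\ge2$ of $M/M/m$ workstations with linear machine costs, loads proportional to $n$, and an allowance of order $\sqrt n$ for waiting work. Averaged over targets, the distance to the nearest optimum stays bounded if and only if all price ratios are rational. Otherwise we determine it up to a constant factor in terms of rational approximations to the prices. Its order lies between $n^{1/(2J+2)}$ and $n^{1/4}$, and is $n^{1/(2J+2)+o(1)}$ for almost all prices. The improvement step of Frenk, Labbé, van Vliet and Zhang must be nested to a depth of the same order before it becomes exact. For random prices and targets with a joint density, the rescaled displacement has a limit law that is universal up to a linear map.

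*Subject classifications:* Manufacturing: machine allocation. Programming, integer, nonlinear: proximity. Queues: many-server asymptotics.

---

The designer of a manufacturing system has to decide how many machines to buy for each workstation. A standard formulation models the system as an open queueing network and asks for the cheapest allocation whose work-in-process (WIP) meets a target.

Boxma, Rinnooy Kan and van Vliet (1990) treated this problem by the marginal analysis of Fox (1966). Their greedy algorithm, **SA1**, overspends by less than the price of the last machine it adds. Frenk et al. (1994) refined it twice. Their **SA2** repeatedly withdraws the last machine and completes the allocation elsewhere, and their **SA3** forces each withdrawn machine back in and calls **SA2** again. They proved worst-case ratios of 2 and 3/2. They also attributed the error of **SA1** to its final machine, and suggested that **SA2** might be exactly optimal for most targets in their two test systems.

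This suggests a question about the allocations themselves. Is the optimum a small repair of the greedy allocation, and how often must the step from **SA2** to **SA3** be repeated to reach it? For linear costs, we show that both answers are governed by one explicit quantity, which measures how well the price vector is approximated by integer directions. Theorem 1 gives matching upper and lower bounds. It assumes comparable prices, comparable shares of the waiting work and, for the lower bound, that the prices are not proportional to small integers. Theorems 2 and 3 give the growth exponents and the limit law in high volume.

Several lines of work bound the distance between integer and continuous optima. Hochbaum and Shanthikumar (1990) treat separable convex objectives under integer linear constraints. For a single budget constraint their bound is linear in the largest integer price. Eisenbrand and Weismantel (2020) and Aliev, Henk and Oertel (2020) obtain sharper bounds for linear problems, and Kocuk and Morán (2025) give upper bounds for convex feasible regions. In our setting, the usual argument by rounding and strong convexity gives $O(n^{1/4})$. We know of no earlier result that gives the actual order for a given price vector.

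In queueing theory, the square-root rule (Halfin and Whitt 1981; Borst, Mandelbaum and Reiman 2004) is accurate to a bounded number of servers at a single station (Janssen, van Leeuwaarden and Zwart 2011). Our results show that this fails for two stations with a common target and an irrational price ratio.

Our methods come from the geometry of numbers. The generic exponent corresponds to the size of lattice-free caps of a large ball, studied by Bárány and Larman (1998) and, for randomly placed lattices, by Bárány and Matoušek (2005). Applying the flatness theorem to such caps is an idea from that literature. Obtaining a limit law for an integer problem from the equidistribution of lattices follows Marklof (2010).

Section 1 describes the system and its continuous relaxation. Section 2 analyzes the algorithms, Section 3 contains the asymptotic results, and Section 4 concludes.

## 1. THE SYSTEM AND ITS RELAXATION

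There are $J\ge2$ workstations. In steady state, workstation $j$ behaves as an $M/M/m_j$ queue with load $a_j=\lambda_j/\mu_j>0$. A product there has value $v_j>0$, and a machine costs $p_j>0$. Let $Q_a(m)$ be the mean number waiting in an $M/M/m$ queue with load $a$. Put

$$f_j=v_jQ_{a_j},\qquad f(m)=\sum_j f_j(m_j).$$

A WIP target $W_T$ leaves the *allowance* $w=W_T-\sum_jv_ja_j>0$ for waiting work.

### Problem SA

Minimize $p\cdot m$

subject to $f(m)\le w$, and $m_j\ge m_j^L=\lfloor a_j\rfloor+1$, $m_j$ integer.

We use the standard extension of Erlang's formula to real $m=a+u$ with $u>0$:

$$Q_a(a+u)=\frac a{\phi(u)},\qquad \phi(u)=u+u^2I(u),\qquad I(u)=\int_0^\infty e^{uy-a(e^y-1-y)}\,dy. \tag{1}$$

For integer $m$, the substitution $e^y=1+t$ gives $I=(m-1)!\,a^{-m}\sum_{k<m}a^k/k!$, so (1) agrees with the usual formula. Dyer and Proll (1977) proved convexity on the integers. We need a quantitative version that is uniform in the load.

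**Lemma 1.** *For every $a>0$, on $(a,\infty)$,*

$$\tfrac25\,(Q_a')^2\le Q_aQ_a''\le2\,(Q_a')^2. \tag{2}$$

**Proof.** We have $Q_aQ_a''/(Q_a')^2=2-\phi\phi''/(\phi')^2$ and $\phi''>0$. It therefore suffices to show that $\phi\phi''\le\frac\pi2(\phi')^2$. We use a sign-change comparison in the manner of Karlin and Novikoff (1963).

Let $g$ be the integrand in (1) divided by $I$. It is a probability density with mean $\nu=I'/I$. Let $g_0$ be the half-normal density with the same mean. It has $g_0(0)=2/(\pi\nu)$ and second moment $\pi\nu^2/2$.

The power series of $e^y$ shows that $\log(g/g_0)$ is a strictly concave function of $y^2$ that tends to $-\infty$. Hence $\{g>g_0\}$ is an interval with endpoints $y_1<y_2$. If $y_1=0$, then $\int(y-y_2)(g-g_0)<0$, which contradicts the equality of the means. Thus $y_1>0$ and $g(0)\le g_0(0)$. Moreover, $\int(y-y_1)(y-y_2)(g-g_0)\le0$, so $g$ has the smaller second moment. These two facts read

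$$I'\le\tfrac2\pi I^2,\qquad II''\le\tfrac\pi2(I')^2,$$

and together they give $I''\le II'$.

Put $X=uI$ and $Y=u^2I'$, so that $Y\le X^2$ and $\phi'=1+2X+Y$. Then

$$\begin{aligned}\phi\phi''&=(1+X)(2X+4Y+u^3I'')\\&\le2X+4Y+2X^2+5XY+\tfrac\pi2Y^2\\&\le2X+3Y+3X^2+5XY+\tfrac\pi2Y^2\le\tfrac\pi2(1+2X+Y)^2.\qquad\square\end{aligned}$$

By (1) and (2), both $f_j$ and $|f_j'|$ decrease from $\infty$ to $0$ on $(a_j,\infty)$. The relaxation of **SA** to real $m_j>a_j$ therefore has a unique solution $x=x(w)$. Together with its multiplier $\theta=\theta(w)$, it is determined by

$$\theta|f_j'(x_j)|=p_j\quad(j=1,\dots,J),\qquad f(x)=w. \tag{3}$$

**Definition 1.** The system is *$\kappa$-balanced at $w_0$* if $1\le p_j\le\kappa$ and $f_j(x_j(w_0))\ge w_0/\kappa$ for all $j$. Its *scale* is $R=\theta(w_0)w_0$.

Thus $R$ is the marginal investment per unit of relative reduction in waiting work.

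In the rest of this section and in Section 2, the system is $\kappa$-balanced at $w_0$ and $R\ge R_0(J,\kappa)$, a sufficiently large constant. The letters $c,C$ denote positive constants that depend only on $J$ and $\kappa$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. Norms are Euclidean.

**Lemma 2.** *Let $w\in[w_0/2,2w_0]$. Then $\theta\asymp R/w_0$. For $|u|\le cR$ we have $x_j+u>a_j$ and*

$$\theta|f_j'(x_j+u)|\asymp1,\qquad\theta f_j''(x_j+u)\asymp1/R. \tag{4}$$

**Proof.** By (2) and (3), $d\log f_j(x_j)/d\log\theta$ lies in $[-5/2,-1/2]$. Hence so does $d\log w/d\log\theta$. On the stated range this gives $\theta\asymp\theta(w_0)$ and $f_j(x_j)\asymp w_0$.

Let $r_j=f_j/|f_j'|$. Then $r_j(x_j)=\theta f_j(x_j)/p_j\asymp R$. We have $|r_j'|\le1$ by (2), and $r_j(x_j)\le x_j-a_j$ because $\phi'/\phi\ge1/u$. So $r_j$ is defined and is of order $R$ within distance $r_j(x_j)/2$ of $x_j$. On that interval (2) gives $f_j''/|f_j'|\asymp1/R$. Integrating and using (3) proves (4). $\square$

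Define the convex function

$$E(z)=\theta\,(f(x+z)-w)+p\cdot z,$$

with value $+\infty$ outside the domain of $f$. The point $x+z$ meets the target exactly when $E(z)\le p\cdot z$. Both $E$ and its gradient vanish at $0$. By (4), $E(z)\asymp|z|^2/R$ for $|z|\le cR$, and by convexity $E$ is at least a constant multiple of $R$ outside that ball. Hence there is a constant $K\ge1$ such that

$$K|z|^2\le R\,p\cdot z\ \Longrightarrow\ x+z\text{ meets the target}, \tag{5}$$

$$x+z\text{ meets the target and }p\cdot z\le J\kappa\ \Longrightarrow\ |z|^2\le KR\,p\cdot z. \tag{6}$$

In (5), the hypothesis forces $|z|\le R|p|/K$, so the quadratic estimate applies when $K$ is large. Rounding $x$ upward shows that (6) applies to every optimal allocation.

## 2. THE ALGORITHMS AND THEIR DISTANCE FROM THE OPTIMUM

We state **SA2** for an arbitrary integer vector $\ell\ge m^L$ of lower bounds, and make its stopping conventions explicit.

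### Algorithm SA2($\ell$)

*STEP 1.* If $\ell$ is feasible, return it. Otherwise set $m:=\ell$ and declare all workstations open.

*STEP 2.* Until $m$ is feasible, add a machine at an open workstation that minimizes $p_j/(f_j(m_j)-f_j(m_j+1))$. Record the resulting $m$ as a candidate.

*STEP 3.* Let $j$ have received the last machine. Set $h_j:=m_j$, remove that machine, and close $j$. If the open workstations can restore feasibility, go to Step 2. Otherwise return the cheapest candidate.

For $\ell=m^L$, the first candidate is the greedy allocation $c^{SA1}$. The construction of **SA3** can be iterated as follows.

### Algorithm REC($k,\ell$)

*STEP 1.* Run **SA2**($\ell$).

*STEP 2.* If $k\ge1$, then for each closed $j$ run **REC**($k-1,\ell'$), where $\ell'$ is $\ell$ with its $j$th coordinate raised to $h_j$.

*STEP 3.* Return the cheapest allocation obtained.

Write **REC**($k$) for **REC**($k,m^L$). Depth 0 is **SA2** and depth 1 is **SA3**.

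**Definition 2.** $D(w)$ is the distance from $c^{SA1}$ to the nearest optimal allocation, and $k^*(w)$ is the least $k$ for which **REC**($k$) is optimal.

We first show that depth is equivalent to search radius.

**Lemma 3.** *Let $w\in[w_0,2w_0]$ and $1\le r\le cR$.*

*(a) We have $|c^{SA1}-x|\le C$. For $k\le r$, the output of* **REC**($k$) *lies within $Cr$ of $x$.*

*(b) If $m$ is a feasible allocation with $|m-x|\le r$, then for $k\ge Cr$ the output of* **REC**($k$) *costs at most $p\cdot m$.*

**Proof.** Suppose that $\ell$ is infeasible and $\ell_j\le x_j+d$ for all $j$, where $0\le d\le cR$. We claim that **SA2**($\ell$) closes all workstations and that all its candidates $m$ satisfy

$$x_j-C(d+1)\le m_j\le x_j+d+C\qquad(j=1,\dots,J). \tag{7}$$

Step 2 maximizes the score $\theta(f_j(m_j)-f_j(m_j+1))/p_j$. While $m$ is infeasible, some $i$ has $m_i<x_i$, and its score is at least $1-C/R$ by (3) and (4). A workstation with $m_j\ge x_j+\Gamma$ has score at most $1-c\Gamma/R$. For a large constant $\Gamma$, such a workstation is never chosen before the first candidate is found. That candidate therefore satisfies the upper bound in (7). It satisfies the lower bound because feasibility implies $p\cdot(m-x)\ge0$.

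By (4), each removal in Step 3 leaves a deficit of at most $C/\theta$, and each subsequent addition gains at least $c/\theta$. Each of the remaining $J-1$ passes thus ends after at most $C$ additions, without leaving the range of (4). This proves the claim.

By Lemma 2, $m^L\le x$. Each $h_j$ is a coordinate of a candidate, so (7) shows inductively that the lower bounds at depth $i$ satisfy $\ell_j\le x_j+Ci$. Every allocation returned is a candidate or a feasible lower bound vector, and it satisfies $p\cdot(m-x)\ge0$. This gives (a).

For (b) we use an observation of Frenk et al. The vector $(h_j-1)_j$ is infeasible, so the given $m$ has $m_j\ge h_j>\ell_j$ for some $j$. Follow such a branch at every level. Then $\ell\le m$ throughout, so (7) holds with $d=r$. Each level strictly raises some $\ell_j$ to an integer in $[x_j-C(r+1),\,x_j+r]$. This can happen at most $Cr$ times. After that $\ell$ is feasible, and $p\cdot\ell\le p\cdot m$. $\square$

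The next lemma concerns an arbitrary full-rank lattice $\Lambda\subset\mathbb R^{J-1}\times\mathbb R$. We write points as $(\xi,s)$ and call $s$ the *height*. Let $\Lambda^*$ be the dual lattice, and put

$$B(r)=\{|\xi|\le r,\ |s|\le r^2\},\qquad \rho(\Lambda)=\max_{(\eta,\chi)\in\Lambda^*\setminus\{0\}}\min\{|\eta|^{-1},|\chi|^{-1/2}\}.$$

Let $\sigma$ be the least $r$ for which $B(r)$ contains a vector of $\Lambda$ of nonzero height.

**Lemma 4.** *Write $\rho=\rho(\Lambda)$.*

*(a) Every translate of $B(C\rho)$ meets $\Lambda$, and $\sigma\le2C\rho$. Here $C$ depends only on $J$.*

*(b) Suppose that the vectors of $\Lambda$ of height zero and length at most $8\sigma$ do not span $\mathbb R^{J-1}\times\{0\}$. For $A\ge1$ and $r>0$, a uniformly random translate of $\Lambda$ meets*

$$N(r)=\{|\xi|\le r,\ |s|\le A^2(r+\sigma)^2\}$$

*with probability at most $C(J,A)\,r/\rho$.*

**Proof.** By the flatness theorem (see Kannan and Lovász 1988), a convex body that misses $\Lambda$ has width at most $C(J)$ along some nonzero dual vector. Every such vector has $|\eta|\ge1/\rho$ or $|\chi|\ge1/\rho^2$. For $t\ge1$, the body $B(t\rho)$ therefore has width at least $2t$ along each of them. This proves the first assertion of (a). The second follows by centering $B(C\rho)$ at $(0,2C^2\rho^2)$.

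For (b), let $\mathcal L$ be the random translate and let $y$ attain the maximum defining $\rho$. Modulo 1, the inner product with $y$ is constant on $\mathcal L$, and this constant is uniformly distributed. On $B(t)$ with $t\le\rho$, the inner product has absolute value at most $2t/\rho$. Hence

$$\Pr(\mathcal L\text{ meets }B(t))\le4t/\rho\qquad(t>0). \tag{8}$$

**Case a: $r\ge\sigma$.** Here $N(r)\subset B(2Ar)$, and (8) suffices.

**Case b: $r<\sigma$.** Choose a unit vector $u$ of height zero that is orthogonal to all the vectors named in the hypothesis. Consider the sets

$$N_i=N(r)+3iru,\qquad i=0,\dots,\lfloor\sigma/r\rfloor.$$

They lie in $B(4A\sigma)\cap\{|\xi|\le4\sigma\}$. Points of $\mathcal L$ in different $N_i$ have different inner products with $u$, so they have different heights.

By the definition of $\sigma$, translates of $B(\sigma/3)$ centered at points of $\mathcal L$ with different heights are disjoint. Comparing volumes shows that $\mathcal L$ meets at most $(15A)^{J+1}$ of the $N_i$. All the $N_i$ are met with the same probability. Taking the expected number that are met, we obtain

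$$\frac\sigma r\Pr(\mathcal L\text{ meets }N(r))\le(15A)^{J+1}\Pr(\mathcal L\text{ meets }B(4A\sigma)).$$

Now apply (8). $\square$

Let $z_\perp$ be the orthogonal projection of $z$ on $p^\perp\cong\mathbb R^{J-1}$. We apply Lemma 4 to $\Lambda=\Phi\mathbb Z^J$, where $\Phi z=(z_\perp,R\,p\cdot z)$. Its dual vectors are $(y_\perp,\ p\cdot y/(R|p|^2))$ with $y\in\mathbb Z^J$. Thus

$$\rho=\rho(p,R)=\max_{y\in\mathbb Z^J\setminus\{0\}}\min\left\{\frac1{|y_\perp|},\ |p|\sqrt{\frac R{|p\cdot y|}}\right\}. \tag{9}$$

This is large when a short integer vector is nearly parallel to $p$. In all cases,

$$cR^{1/(J+1)}\le\rho\le CR^{1/2}. \tag{10}$$

The lower bound is Minkowski's theorem applied to $\{|y_\perp|\le1/r,\ |p\cdot y|\le R|p|^2/r^2\}$, whose volume is of order $R/r^{J+1}$. The upper bound holds because every nonzero integer vector has $|y_\perp|\ge1/2$ or $|p\cdot y|\ge|p|/2$.

Let $H(p)$ be the length of the shortest nonzero integer vector parallel to $p$. If some price ratio is irrational, put $H(p)=\infty$.

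**Theorem 1.** *Let the system be $\kappa$-balanced at $w_0$ with $R\ge R_0(J,\kappa)$, and let $w$ be uniform on $[w_0,2w_0]$.*

*(i) For every $w$ in this interval, all optimal allocations lie within $C\rho$ of $c^{SA1}$. Moreover, $k^*(w)+1\asymp D(w)+1$.*

*(ii) If $H(p)\ge C\rho^{J-1}$, in particular if some price ratio is irrational, then*

$$\Pr(D(w)\le r)\le Cr/\rho\qquad(r\ge1).$$

*Consequently $\mathbb E D\asymp\mathbb E k^*\asymp\rho$.*

*(iii) If the prices are linearly independent over $\mathbb Q$, the probability that any of* **SA1**, **SA2**, **SA3** *is optimal is at most $CR^{-(J-1)/(J+1)}$.*

**Proof.** (i) Let $r=C\rho$ be as in Lemma 4(a). There is an integer point $x+z$ with

$$|z_\perp|\le r,\qquad4Kr^2\le R\,p\cdot z\le(4K+2)r^2.$$

By (10) and $R\ge R_0$ we have $p\cdot z\le r$, and hence $|z|\le2r$. The point is feasible by (5). Every optimum $x+z^*$ thus satisfies $R\,p\cdot z^*\le(4K+2)r^2$, and (6) gives $|z^*|\le C\rho$. Since $C\rho\le cR$, Lemma 3 yields both assertions.

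(ii) Suppose that $x+z$ is optimal and $|z|\le r$. Choose $e\in\mathbb Z^J$ with $\Phi e\in B(\sigma)$ and $p\cdot e>0$. Since $\sigma\le C\rho\le R$, we have $|e|\le2\sigma$. The cheaper point $x+z-e$ is infeasible, so (5) gives

$$0\le R\,p\cdot z<K(r+2\sigma)^2+\sigma^2\le5K(r+\sigma)^2. \tag{11}$$

Thus $\Phi(\mathbb Z^J-x)$ meets $N(r)$, with $A=\sqrt{5K}$.

The hypothesis of Lemma 4(b) holds. Otherwise $p^\perp$ would contain $J-1$ independent integer vectors of length at most $8\sigma$. Their generalized cross product would give $H(p)\le(8\sigma)^{J-1}$, which is excluded when the constant in (ii) is large enough.

It remains to compare a random target with a random translate. Parametrize the continuous optimum by its cost $t=p\cdot x$, and write it as $x[t]$. By (3), $dt/dw=-\theta$. So $t$ ranges over an interval of length $\asymp R$ and has density $\asymp1/R$. All coordinates of $x[t]$ increase with $t$, so $|x[t]-x[t']|\le|t-t'|$.

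Let $G$ be the set of $t$ in this interval for which $\Phi(\mathbb Z^J-x[t])$ meets $N(r)$. Fix $t_0$ in the interval, and let $U$ be uniform on $x[t_0]+[-2,2]^J$. Then $U$ is uniform modulo $\mathbb Z^J$, and $p\cdot U$ has density at least $c$ on $[t_0,t_0+1]$.

If $p\cdot U=t\in G\cap[t_0,t_0+1]$, then $U-x[t]$ is orthogonal to $p$ and has length at most $C$. In that event $\Phi(\mathbb Z^J-U)$ meets $N(r+C)$. By Lemma 4(b), the set $G\cap[t_0,t_0+1]$ has measure at most $Cr/\rho$.

Summing over unit intervals gives $\Pr(t\in G)\le Cr/\rho$. Since $|c^{SA1}-x|\le C$, the bound on $D$ follows. Taking $r$ to be a small multiple of $\rho$, and using (i), gives the expectations.

(iii) Every nonzero vector of $\Lambda$ now has nonzero height, and $\Lambda$ has determinant $R|p|$. Minkowski's theorem gives $\sigma\le CR^{1/(J+1)}$. The three outputs lie within $C$ of $x[t]$, and at most $CR$ integer points lie within $C$ of the whole curve. By (11), each such point is optimal and within $C$ of $x[t]$ only for $t$ in an interval of length $C(1+\sigma)^2/R$. Multiplying by the number of points and by the density of $t$ gives the result. $\square$

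Part (ii) also covers integer prices, provided they remain large after their common factor is removed. The effect does not depend on prices being specified with infinite precision.

## 3. ASYMPTOTIC RESULTS

Fix $\alpha_j,v_j>0$ and let

$$a_j=\alpha_jn,\qquad w=\gamma\sqrt n,\qquad n\to\infty.$$

Constants may now depend on all the fixed data. Substitute $u=\beta\sqrt n$ in (1) and rescale $y$ by $\sqrt n$. Then $n^{-1/2}f_j(a_j+\beta\sqrt n)$ converges to

$$g_j(\beta)=v_j\alpha_j\Big/\Big(\beta+\beta^2\int_0^\infty e^{\beta y-\alpha_jy^2/2}\,dy\Big).$$

The error in the function and in its first two derivatives is $O(n^{-1/2})$, locally uniformly in $\beta>0$. This follows from

$$0\le n\big(e^{y/\sqrt n}-1-y/\sqrt n\big)-y^2/2\le y^3e^y/\sqrt n\qquad(n\ge1).$$

The functions $g_j$ inherit (2), so $g_j''>0$. The equations $\theta_\infty|g_j'(\beta_j)|=p_j$ and $\sum_jg_j(\beta_j)=\gamma$ therefore have a unique solution, at which their Jacobian is nonsingular. Comparing them with (3), we get

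$$x_j=a_j+\beta_j\sqrt n+O(1),\qquad\theta\to\theta_\infty, \tag{12}$$

locally uniformly in $(p,\gamma)$.

After a change of monetary unit, the system is thus balanced at $w_0=\gamma\sqrt n$ with a fixed $\kappa$, and $R\asymp\sqrt n$. By (12) and Lemma 3, the outputs of **SA1**, **SA2** and **SA3** all lie within $O(1)$ of the square-root rule $a_j+\beta_j\sqrt n$. The distance results below apply to all four.

Let $\omega(p)$ be the supremum of the $\nu$ for which $|y_\perp|\le|y|^{-\nu}$ has infinitely many solutions $y\in\mathbb Z^J$. This is the usual exponent of simultaneous approximation of the price ratios. It equals $1/(J-1)$ for almost all $p$, and for all algebraic prices that are linearly independent over $\mathbb Q$ (see Schmidt 1980). Every value in $[1/(J-1),\infty]$ occurs (Jarník 1931).

**Theorem 2.** *Fix $p$ and $\gamma>0$. Let $\bar D_n$ be the average of $D(w)$ over $\gamma\sqrt n\le w\le2\gamma\sqrt n$. If all price ratios are rational, then $\bar D_n=O(1)$. Otherwise, for large $n$,*

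$$\bar D_n\asymp\rho(p,\sqrt n),\qquad cn^{1/(2J+2)}\le\bar D_n\le Cn^{1/4},$$

*and*

$$\limsup_{n\to\infty}\frac{\log\bar D_n}{\log n}=\frac{\omega(p)}{2+4\omega(p)},$$

*read as $1/4$ when $\omega(p)=\infty$. The same statements hold for the average of $k^*$.*

**Proof.** By Theorem 1(i) it suffices to treat $D$.

**Case a: all ratios are rational.** Choose an optimum $m$ with the least value of $f$. Then $m$ minimizes $f$ over all integer points of the same cost. Let $x'=x[p\cdot m]$, which is within $C$ of $x$, and let $E'$ be the function $E$ formed at $x'$.

The lattice $\mathbb Z^J\cap p^\perp$ has rank $J-1$. So some integer point $m'$ of the same cost as $m$ lies within $C$ of $x'$. Therefore $E'(m-x')\le E'(m'-x')\le C/R$, which gives $|m-x'|\le C$.

**Case b: some ratio is irrational.** By (9), $\rho(p,R)\le\rho(p,tR)\le\sqrt t\,\rho(p,R)$ for $t\ge1$. The first display now follows from Theorem 1(ii) and (10).

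If $|y_\perp|\le|y|^{-\nu}$, then at $R=|y|^{1+2\nu}$ we have $\rho\ge cR^{\nu/(1+2\nu)}$. This gives the lower bound on the limit superior.

If $\nu>\omega(p)$, then $|y_\perp|\ge c|y|^{-\nu}$ for all integer $y\ne0$. For large $R$, the maximizer in (9) has $|y_\perp|\le1/2$, and hence $|p\cdot y|\asymp|y|$. Thus

$$\rho\le C\min\{|y|^\nu,\sqrt{R/|y|}\}\le CR^{\nu/(1+2\nu)}.\qquad\square$$

For example, with two workstations and prices $(2,3)$, the average distance is bounded. With prices $(1,\sqrt2)$ we have $|y_\perp|\ge c/|y|$, and both the average distance and the average depth have exact order $n^{1/6}$.

We turn to the distribution of the displacement. A *Haar lattice* is a lattice of determinant 1 drawn from the $SL_J(\mathbb R)$-invariant probability measure. Let $\mathcal L$ be a uniformly random translate of a Haar lattice. Let $(\Xi,S)$ be its lowest point in the paraboloid $\{s\ge|\xi|^2\}$. This point exists by Lemma 4(a) and is almost surely unique. Its law depends only on $J$.

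We use two published facts.

* **Equidistribution** (Marklof and Strömbergsson 2010, Theorem 5.8). Let $u\in\mathbb R^{J-1}$ have a density. Write $z=(z',z_J)$ and put $G_Tz=(z'/T,\ T^{J-1}(z_J+u\cdot z'))$. As $T\to\infty$, the pair $(u,G_T\mathbb Z^J)$ converges in distribution to $u$ together with an independent Haar lattice.
* **Short vectors** (Kleinbock and Margulis 1999, Proposition 7.1). For $0<\varepsilon\le1$, a Haar lattice has a nonzero vector of length at most $\varepsilon$ with probability $\asymp\varepsilon^J$.

Put

$$b_j=\tfrac12\theta_\infty g_j''(\beta_j),\qquad q(z)=\sum_jb_jz_j^2,\qquad\tau=\Big(\prod_jb_j\cdot\sum_j\frac{p_j^2}{b_j}\Big)^{1/(J+1)}.$$

Let $M:\mathbb R^{J-1}\to p^\perp$ be a linear map, chosen continuously in $(p,\gamma)$, with $q(M\xi)=\tau|\xi|^2$.

**Theorem 3.** *Let $(p,\gamma)$ have a density on $(0,\infty)^{J+1}$, and let $c^*$ be the almost surely unique optimum for $w=\gamma\sqrt n$. With $T=n^{1/(2J+2)}$,*

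$$\Big(\frac{c^*-c^{SA1}}T,\ T^{J-1}p\cdot(c^*-x)\Big)\ \Rightarrow\ (M\Xi,\ \tau S),$$

*where $(\Xi,S)$ is independent of $(p,\gamma)$. Moreover, $\Pr(|\Xi|>r)\asymp r^{-(J+1)}$ for $r\ge1$.*

**Proof.** Take $u=(p_1,\dots,p_{J-1})/p_J$, and write $x_\gamma$ for the continuous optimum. We first show that

$$\big(p,\gamma,G_T(\mathbb Z^J-x_\gamma)\big)\Rightarrow(p,\gamma,\mathcal L), \tag{13}$$

with $\mathcal L$ independent of $(p,\gamma)$.

Let $U$ be independent and uniform on $[0,1]^J$. Given $(p,\gamma)$, the set $G_T(\mathbb Z^J-x_\gamma-U)$ is a uniform translate of $G_T\mathbb Z^J$. Applying equidistribution conditionally on $(p_J,\gamma)$ therefore proves (13) with $x_\gamma+U$ in place of $x_\gamma$.

Define $\gamma'$ by $p\cdot x_{\gamma'}=p\cdot(x_\gamma+U)$. Given $p$, the vector $x_{\gamma'}-x_\gamma-U$ is bounded and orthogonal to $p$, so its image under $G_T$ tends to zero. Given $(p,U)$, we have $\gamma'\to\gamma$ and $d\gamma'/d\gamma=\theta(\gamma\sqrt n)/\theta(\gamma'\sqrt n)\to1$, locally uniformly. Since $\gamma$ has a conditional density, the laws of $(p,\gamma')$ and $(p,\gamma)$ differ by $o(1)$ in total variation. This proves (13).

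Next let $(\xi,s)$ range over a compact set. Put $z=G_T^{-1}(\xi,s)$ and $\zeta=(\xi,-u\cdot\xi)\in p^\perp$. Since $\sqrt n=T^{J+1}$, Taylor's theorem gives

$$z=T(\zeta+o(1)),\qquad p\cdot z=T^{1-J}p_Js,\qquad E(z)=T^{1-J}(q(\zeta)+o(1)).$$

Feasibility thus becomes $p_Js\ge q(\zeta)+o(1)$, locally uniformly in $(p,\gamma)$.

By Skorokhod's theorem we may assume that (13) holds almost surely. Almost surely, $\mathcal L$ has no two points of equal height and no point on the boundary of $\mathcal P=\{p_Js\ge q(\zeta)\}$. Its lowest point $P$ in $\mathcal P$ is therefore a limit of rescaled feasible allocations. By (6), the points $G_T(c^*-x)$ then stay bounded. Each of their limit points lies in $\mathcal L\cap\mathcal P$ and is no higher than $P$, so it equals $P$.

The quadratic form $\xi\mapsto q(\xi,-u\cdot\xi)$ has determinant $\tau^{J+1}/p_J^2$. It follows that the map $(\xi,s)\mapsto((M\xi)',\tau s/p_J)$ has determinant $\pm1$. This map carries the standard paraboloid onto $\mathcal P$ and preserves the law of $\mathcal L$. Together with $c^{SA1}-x=O(1)$, this proves the convergence.

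For the tail, condition on the Haar lattice $\Lambda$ underlying $\mathcal L$. Almost surely it has no nonzero vector of height zero. Lemma 4(a) gives $|\Xi|\le C\rho(\Lambda)$. If $|\Xi|\le r$, then subtracting a lattice vector of positive height in $B(\sigma)$ shows that $S<(r+\sigma)^2+\sigma^2$. So Lemma 4(b) gives $\Pr(|\Xi|\le r\mid\Lambda)\le Cr/\rho(\Lambda)$. Hence

$$\tfrac12\Pr(\rho(\Lambda)\ge2Cr)\le\Pr(|\Xi|>r)\le\Pr(\rho(\Lambda)\ge r/C).$$

Finally, $\rho(\Lambda)\ge r$ means that the Haar lattice $\Lambda^*$ has a nonzero vector in $B(1/r)$. A diagonal map of determinant 1 places this cylinder between two balls of radius $\asymp r^{-(J+1)/J}$. The short vector estimate completes the proof. $\square$

The behavior is quite different if the system is fixed and only the target is tightened. The following observation is consistent with the finding of Frenk et al. that their errors fell as $W_T$ decreased.

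**Proposition 1.** *For a fixed system with linear costs, the set of $t\in[0,t_1]$ for which* **SA1** *is not optimal at $w=e^{-t}$ has measure $o(t_1)$ as $t_1\to\infty$.*

**Proof.** Let $A=J+\max_jp_j/\min_jp_j$. Erlang's formula gives $f_j(m+1)/f_j(m)\to0$ as $m\to\infty$. So, outside a set of $t$ of density zero, no value $f_j(m)$ at an integer $m$ lies in $[w/A,Aw]$.

For such $w$, let $\hat m_j\ge m_j^L$ be the least integer with $f_j(\hat m_j)\le w$. Every feasible allocation is at least $\hat m$, and $f(\hat m)\le Jw/A\le w$. Thus $\hat m$ is optimal. By convexity, each machine added on the way from $m_j^L$ to $\hat m_j$ gains at least $(A-1)w$, whereas each later machine gains less than $w$. Since $A-1$ exceeds every price ratio, **SA1** stops at $\hat m$. $\square$

## 4. CONCLUSIONS AND OPEN QUESTIONS

In a balanced system with linear costs, the depth at which the recursion of Frenk et al. becomes exact has the same order as the distance from the greedy allocation to the nearest optimum. Unless the prices are proportional to small integers, both are of order $\rho(p,R)$ on average over targets. In high volume, and for almost all prices, a power of the load must be reallocated to save less than the price of one machine.

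Our constants depend on $J$, and the generic exponent $1/(2J+2)$ is small when $J$ is large. The results therefore make no prediction for the two systems, with 11 and 13 workstations, that Frenk et al. tested. It would be useful to understand the case in which $J$ grows with the load. We have also left open strictly convex investment costs. There the vector of marginal prices moves with the target, and averaging over the target alone may be enough to produce a limit law.
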